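# Consistent polygonal fields on regular linear tessellations: a short proof by erasing nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schreiber & van Lieshout (2010) defined two-colour polygonal fields on a locally finite family of lines, no three of them concurrent. They proved consistency, a product formula for the partition function, a description of linear sections and a Markov property. We give a short proof of all four statements under the same assumptions: windows are bounded, open and convex with boundary in general position, and sectioning lines and curves avoid the nodes. The first three statements are special cases of one identity, obtained by summing out an extreme node and erasing it. No particle system is needed.

## 1 Introduction

For most planar Gibbs fields, the normalising constant is unknown and the law in a window changes when the window is enlarged. The polygonal fields of Arak (1982) and Arak & Surgailis (1989) are an exception on both counts. With image segmentation in view, Schreiber & van Lieshout (2010) constructed discrete counterparts whose contours run along a prescribed family of lines. Their Theorem 1 shows that the main properties of the continuum fields survive the discretisation.

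The proofs known to us all pass through a *dynamic representation*. This is true of the original proof, of the multi-colour extension by van Lieshout (2013), and of the non-homogeneous continuum version in Schreiber (2008). One chooses a time axis and defines particles that are born, turn and annihilate. The law of their trajectories is then matched with the Gibbs distribution, case by case. This yields consistency under a cut perpendicular to the time axis. A general convex subwindow is reached by rotating the axis, cutting again and passing to a limit.

Here we work directly with the Gibbs sum. The weight of a configuration splits into factors attached to segments and to nodes, in such a way that summing over two non-collinear segments at a node always gives one. An extreme node has two such segments that lead to no other node, so it can be erased. Repeating this removes all nodes outside any given compact convex set $K$. The partition function, consistency and the linear sections correspond to $K$ being empty, the closure of a window, and an interval.

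Summing out boundary variables by a local identity is an old device. It underlies the disorder solutions of lattice models (Baxter (1984), Jaekel & Maillard (1985)) and the unilateral fields of Pickard (1980) and Goutsias (1989). Van Lieshout (2013) derived the link with Goutsias' fields from the dynamic representation. The geometric idea closest to ours is the construction of the field along growing convex sets in Section 6 of Schreiber & van Lieshout (2010) and in Schreiber (2008). Our contribution is to pair a node weight that has no preferred direction with the choice of an extreme point, which makes these constructions unnecessary for the theorem.

Section 2 fixes the notation. Section 3 contains the theorem and its proof, and Section 4 relates the argument to the dynamic representation.

## 2 Polygonal fields on regular linear tessellations

Let $\mathcal T$ be a family of lines in $\mathbb R^2$, no three through one point and only finitely many meeting any bounded set. Each $l\in\mathcal T$ carries a parameter $\pi_l\in(0,1)$. The intersection points $n(l_1,l_2)$ of the lines are the *nodes*. They cut the lines into open *segments*, and the lines cut the plane into open *cells*.

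A *window* is a non-empty bounded open convex set $D$ whose boundary contains no node and no non-degenerate interval of a line of $\mathcal T$. These are the standing assumptions of Schreiber & van Lieshout (2010). Write $L(D)$ for the set of lines meeting $D$ and $N(D)$ for the set of nodes in $D$.

A *colouring* $\hat\gamma$ of $D$ makes each cell meeting $D$ black or white. Its *contour configuration* $\gamma$ is the interface between the two colours in $D$, which we identify with a set of segments meeting $D$. Every node in $D$ has degree $0$, $2$ or $4$ in $\gamma$. The colouring is *admissible* if degree $4$ does not occur.

Conversely, a set of segments with degree $0$ or $2$ at every node in $D$ forms disjoint closed polygons and boundary-to-boundary arcs, each of which divides $D$ in two. It therefore comes from exactly two colourings: choose the colour of one cell, and switch colour across each polygon or arc.

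The *edges* $e\in E(\gamma)$ are the maximal straight parts of $\gamma$, taken without their endpoints. The line containing $e$ is $l[e]$, and $l\sim e$ means that $l\in\mathcal T$ meets $e$ and $l\ne l[e]$. Put

$$
\Phi_D(\hat\gamma)=-\sum_{e\in E(\gamma)}\sum_{l\sim e}\log(1-\pi_l)+\sum_{n(l_1,l_2)\in\gamma}\log(1-\pi_{l_1}\pi_{l_2}).
\tag{1}
$$

The polygonal field $\hat{\mathcal A}_{\Phi_D}$ is the random admissible colouring with law

$$
\mathbb P(\hat{\mathcal A}_{\Phi_D}=\hat\gamma)=\frac{1}{\mathcal Z[\Phi_D]}\,e^{-\Phi_D(\hat\gamma)}\prod_{e\in E(\gamma)}\pi_{l[e]},
\tag{2}
$$

where the partition function $\mathcal Z[\Phi_D]$ is the normalising constant. The right-hand side depends only on $\gamma$. Hence the colour of any fixed cell is a fair coin, independent of the contours.

## 3 Consistent polygonal fields by node erasure

**Theorem 1** (Schreiber & van Lieshout). *The fields (2) have the following properties.*

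**Consistency:** *If $D'\subseteq D$ are windows, the restriction of $\hat{\mathcal A}_{\Phi_D}$ to $D'$ has the law of $\hat{\mathcal A}_{\Phi_{D'}}$. There is a whole-plane field $\hat{\mathcal A}_\Phi$ whose restriction to every window $D$ has the law of $\hat{\mathcal A}_{\Phi_D}$.*

**Linear sections:** *Let $\Lambda_{\mathcal T}$ retain each $l^*\in\mathcal T$ independently with probability $\pi_{l^*}/(1+\pi_{l^*})$. If a straight line $l$ contains no node, the points and directions in which the edges of $\hat{\mathcal A}_\Phi$ meet $l$ have the same joint law as those in which the lines of $\Lambda_{\mathcal T}$ meet $l$.*

**Solvability:** *For every window $D$,*

$$
\mathcal Z[\Phi_D]=2\prod_{l\in L(D)}(1+\pi_l)\prod_{n(l_1,l_2)\in N(D)}(1-\pi_{l_1}\pi_{l_2})^{-1}.
\tag{3}
$$

**Markov property:** *Let $\theta$ be a closed curve containing no node. Given the points and directions in which the edges of $\hat{\mathcal A}_\Phi$ meet $\theta$, and the colouring along $\theta$, the field inside $\theta$ is independent of the field outside $\theta$.*

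**Proof.** We first write (2) as a product of local factors, in a form that still makes sense when some nodes are ignored.

*Local weights.* Let $L\subseteq\mathcal T$ be finite, and let $N$ be any subset of the nodes formed by the lines of $L$. Cut these lines at the points of $N$, and nowhere else. Call the resulting open intervals, open half-lines and uncut lines *pieces*, and write $l[p]$ for the line containing a piece $p$. For a set $\sigma$ of pieces, define

$$
w_{L,N}(\sigma)=\prod_{p\in\sigma}\pi_{l[p]}\prod_{n\in N}W_n(\sigma).
$$

Here, for $n=n(l_1,l_2)$ with $a=\pi_{l_1}$ and $b=\pi_{l_2}$, the factor $W_n$ is determined by which of the four pieces ending at $n$ belong to $\sigma$:

$$
W_n(\sigma)=
\begin{cases}
1-ab & \text{none of them},\\
1 & \text{exactly one on each line},\\
(1-b)/a & \text{just the two on } l_1,\\
(1-a)/b & \text{just the two on } l_2,\\
0 & \text{otherwise}.
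\end{cases}
$$

For a window $D$, write $w_D=w_{L(D),N(D)}$. In this case each piece contains exactly one segment meeting $D$, and the sets of positive weight are the admissible contour configurations.

An edge $e$ passing straight through $k$ nodes uses $k+1$ pieces. These pieces and nodes together contribute

$$
\pi_{l[e]}^{k+1}\prod_{l\sim e}\frac{1-\pi_l}{\pi_{l[e]}}=\pi_{l[e]}\prod_{l\sim e}(1-\pi_l).
$$

Corners contribute $1$, and nodes off $\gamma$ contribute $1-\pi_{l_1}\pi_{l_2}$. Comparison with (1) gives

$$
w_D(\gamma)=e^{-\Phi_D(\hat\gamma)}\prod_{e\in E(\gamma)}\pi_{l[e]}\prod_{n(l_1,l_2)\in N(D)}(1-\pi_{l_1}\pi_{l_2}).
\tag{4}
$$

So the law of the contours is proportional to $w_D$.

*The local identity.* At a node $n=n(l_1,l_2)\in N$, name the two pieces on $l_i$ that end at $n$ as $p_i$ and $r_i$, in either order. Fix which of $p_1,p_2$ belong to $\sigma$. Now sum $a^{\mathbf 1\{r_1\in\sigma\}}\,b^{\mathbf 1\{r_2\in\sigma\}}\,W_n(\sigma)$ over the four choices for $r_1,r_2$. The result is always $1$:

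$$
\begin{array}{ll}
\text{neither } p_1 \text{ nor } p_2: & (1-ab)+ab=1,\\[2pt]
p_1 \text{ only}: & a\cdot\frac{1-b}{a}+b=1,\\[2pt]
p_2 \text{ only}: & a+b\cdot\frac{1-a}{b}=1,\\[2pt]
\text{both}: & 1.
\end{array}
\tag{5}
$$

*Erasing nodes.* Let $K$ be a compact convex set, possibly empty. The *trace* $\sigma\cap K$ is the part of $K$ covered by the pieces in $\sigma$. We claim that, for every real function $f$ of the trace,

$$
\boxed{\;\sum_\sigma f(\sigma\cap K)\,w_{L,N}(\sigma)=\sum_\sigma f(\sigma\cap K)\,w_{L,N\cap K}(\sigma),\;}
\tag{6}
$$

where each sum runs over the sets of pieces of its own system.

Suppose that $N\not\subseteq K$, and let $C$ be the convex hull of $K\cup N$. Being compact and convex, $C$ is the convex hull of its extreme points. These lie in $K\cup N$, and they cannot all lie in $K$, since $C\ne K$. So some $n=n(l_1,l_2)\in N\setminus K$ is an extreme point of $C$.

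By extremality, each $l_i$ contains an open half-line $r_i$ that starts at $n$ and misses $C$. This half-line is a piece, it ends at no other point of $N$, and it misses $K$. Whether $r_1$ and $r_2$ belong to $\sigma$ therefore affects only their own two factors and $W_n$. By (5), summing over these choices replaces the three factors by $1$.

Now prolong the opposite pieces $p_i$ to $p_i\cup\{n\}\cup r_i$. This leaves the trace unchanged, and the remaining factors are exactly those of $w_{L,N\setminus\{n\}}$. Thus erasing $n$ does not change the left-hand side of (6). Induction on the size of $N\setminus K$ proves the claim.

**Solvability.** Apply (6) to $w_D$ with $K=\emptyset$ and $f=1$. When no nodes remain, the pieces are the lines themselves, so

$$
\sum_\gamma w_D(\gamma)=\sum_{\sigma\subseteq L(D)}\prod_{l\in\sigma}\pi_l=\prod_{l\in L(D)}(1+\pi_l).
$$

Each admissible $\gamma$ has two colourings, so (4) gives (3).

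**Consistency.** Apply (6) to $w_D$ with $K=\overline{D'}$ and with $f$ depending only on $\sigma\cap D'$. There are no nodes on $\partial D'$, so $N(D)\cap K=N(D')$. On the right of (6), each line $l\in L(D)\setminus L(D')$ is uncut and misses $D'$. Summing it out gives the constant $1+\pi_l$, and the weight that remains is $w_{D'}$. The contours in $D'$ thus have the required law.

In both fields, the colour of a fixed cell meeting $D'$ is an independent fair coin. Together with the contours in $D'$, it determines the colouring of $D'$. Hence the coloured fields agree in law too.

All but countably many open discs centred at the origin are windows. Kolmogorov's extension theorem, applied to the cell colours along a sequence of such discs increasing to $\mathbb R^2$, gives $\hat{\mathcal A}_\Phi$. Every window lies in one of these discs, so its marginal is the stated one.

**Linear sections.** Let $K$ be a compact interval of $l$, and apply (6) to $w_D$ for a window $D\supseteq K$. As $K$ contains no node, the weight on the right is $\prod_{l^*\in\sigma}\pi_{l^*}$ for $\sigma\subseteq L(D)$. After normalisation, this is the law of $\Lambda_{\mathcal T}\cap L(D)$. So the traces of the contours and of $\Lambda_{\mathcal T}$ on $K$ have the same law. The trace also determines the directions, because each point of $K$ lies on at most one line of $\mathcal T$. Since $K$ was arbitrary, the assertion follows.

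**Markov property.** This is the usual argument for a product of local factors. We may assume that $\theta$ is not contained in a line, since otherwise it encloses nothing. Call a cell *bordering* if its closure meets $\theta$. The closure of any other cell lies wholly inside or wholly outside $\theta$, and we call the cell *inner* or *outer* accordingly.

In a window $D\supseteq\theta$, the probability of any colouring, admissible or not, is proportional to $w_D(\gamma)$. Each factor of $w_D$ depends only on the colours of the two cells beside a segment or the four cells around a node. The closures of these cells have a common point, so no factor involves both an inner and an outer cell. Given the bordering colours, the inner colours are therefore independent of the outer colours in $D$. The conditioning does not depend on $D$, which is arbitrarily large, so the same holds in the whole plane.

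It remains to check that the bordering colours carry the same information as the data along $\theta$. They clearly determine these data. Conversely, the data give the colour of every cell that $\theta$ enters. If $\theta$ does not enter some bordering cell, it meets a segment $s$ on the boundary of that cell. The curve is connected, is not contained in $s$, and avoids the endpoints of $s$. It must therefore enter the cell on the other side of $s$. The colour of that cell is known, and the intersection points tell us whether the colour changes across $s$. This completes the proof. $\square$

## 4 Discussion and conclusion

The simulation algorithms of Schreiber & van Lieshout (2010) are built on the dynamic representation, so it is worth noting that this can be read off from the same weights. Choose a time axis perpendicular to no line of $L(D)$. Every piece is either the earliest on its line or leaves a unique node forwards in time. Let $x_l$ indicate whether the earliest piece of $l$ belongs to $\sigma$, and let $y_1(n),y_2(n)$ be the corresponding indicators for the two pieces leaving $n$. Regrouping the factors gives

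$$
\frac{w_D(\sigma)}{\prod_{l\in L(D)}(1+\pi_l)}
=\prod_{l\in L(D)}\frac{\pi_l^{x_l}}{1+\pi_l}\;
\prod_{n=n(l_1,l_2)\in N(D)}\pi_{l_1}^{y_1(n)}\pi_{l_2}^{y_2(n)}W_n(\sigma).
$$

The first product describes independent births at the boundary. The factors of the second are the summands in (5), now read as transition probabilities. A pair is born at a vacant node with probability $\pi_{l_1}\pi_{l_2}$, a lone particle turns from $l_1$ to $l_2$ with probability $\pi_{l_2}$, and colliding particles die. These are the particle rules of Schreiber & van Lieshout.

The simplification comes from the fact that a single weight $W_n$ satisfies (5) for all four choices of the pair $r_1,r_2$. The direction of summation can then be chosen separately at each node, and convexity always supplies a usable one. This one step replaces the particle system, the identification of its law, and the repeated rotations and cuts with their passage to a limit.
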